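# Learning-Augmented Primal-Dual Frequency Control with Uniform Exponential Rates for Linear Swing Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned secondary frequency controller should come with a convergence rate that does not depend on the success of training. Yu, Bansal, Jiang and You embed a monotone neural network in a primal-dual controller. They prove asymptotic stability, and obtain exponential decay only by assuming that an exponentially weighted training metric is finite. This paper removes that assumption for the same linear swing model, without line limits. We add a second change of variables, applied to the price and computed offline from the costs. For almost every choice of gains, the closed loop is then globally exponentially stable. The same constants serve all convex costs minimized at zero, all capacity limits, all feasible disturbances, and all learned maps with a given minimum slope. With high gains, the rate approaches the open-loop swing rate even under online learning. No controller with bounded inputs has a better global rate. For the unmodified controller, we prove exponential convergence at almost every disturbance admitting an equilibrium, provided the costs have positive curvature almost everywhere. With quartic costs and uniformly distributed disturbances around zero, however, its expected infinite-horizon metric is infinite for every admissible learned map.

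## I. Introduction

A power system must return to its nominal frequency after each imbalance. Secondary control performs this task, while economic dispatch decides which generators supply the required power.

The two tasks can be merged by designing the closed loop as the primal-dual dynamics of a dispatch problem [2], [3]. Exponential rates for such dynamics generally rest on curvature. Qu and Li [4] assume a smooth, strongly convex objective, and [5], [6] relax one of these properties on one block of variables. For frequency control, Chen, Zhao and Li [7] prove global exponential convergence for smooth, strongly convex costs without capacity limits. With limits, their result is asymptotic. Regional or semi-global rates are known for averaging-based control with quadratic costs [8] and for power-limiting droop control [9].

Another line of work shapes transients with monotone neural networks [10], [11]. The closest paper to ours is that of Yu, Bansal, Jiang and You [1], where the network is a change of the primal variables. Their Theorem 2 gives asymptotic stability for strictly convex costs. Their Theorem 3 asserts exponential decay of the frequency if $\int_0^\infty e^{\alpha t}|\omega|^2dt$ is finite after training, but does not say when this happens. This leaves a question: *can an exponential rate be guaranteed before training, whatever the costs, and how large can it be?*

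We answer it by also changing the scale on which price is measured. Our contributions are as follows.

1. **Uniform exponential stability:** For generic gains and learned maps with a minimum slope, one global exponential estimate covers all admissible convex costs and capacity limits (Theorem 1). Theorem 2 gives converse statements.
2. **Reach of the original controller:** If $F_i''>0$ almost everywhere, the controller of [1] converges exponentially at almost every disturbance admitting an equilibrium (Theorem 3). With quartic costs, no training makes its expected metric finite (Theorem 4).
3. **Optimal rate under online learning:** High gains achieve every rate below the open-loop swing rate, even when the learned gains vary arbitrarily above a floor. With bounded inputs, this threshold cannot be exceeded globally (Theorem 5).

## II. Problem Statement

### A. Power System Model

Consider a connected network of $n\ge2$ buses with incidence matrix $C$. As in [1], the line angle differences $\tilde\theta$ and frequency deviations $\omega$ obey

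$$
\dot{\tilde\theta}=C^T\omega,\qquad M\dot\omega=u-p-D\omega-CB\tilde\theta. \tag{1}
$$

Here $M,D,B$ are diagonal and positive definite, $u$ is the control, and $p$ is a step disturbance. Let $L:=CBC^T$ and $P:=\mathbf 1^Tp$. The *open-loop swing rate* is

$$
\sigma_0:=\min\{-\operatorname{Re}z:\ z\neq0,\ \det(z^2M+zD+L)=0\}>0 .
$$

We write $|\cdot|$ for the Euclidean norm. A bound on the *slope* of a function is a bound on all its difference quotients.

### B. Optimal Steady-State Objectives

Bus $i$ has a closed capacity interval $\mathcal U_i\ni0$, which may be unbounded or equal to $\{0\}$. Its cost $F_i$ is continuous and convex on $\mathcal U_i$ and is minimized at $0$. We call such data *admissible costs*. A disturbance is *feasible* if $P\in I:=\sum_i\mathcal U_i$. At steady state we require $\omega=0$ and that $u$ solve

$$
\min_u\ \sum_iF_i(u_i)\quad\text{s.t.}\quad \mathbf 1^Tu=P,\quad u_i\in\mathcal U_i. \tag{2}
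$$

The following fact underlies classical dispatch tables [12].

**Lemma 1 (Dispatch curves).** *For each $P\in I$, problem (2) has a unique solution $U(P)$ of least norm. Each $U_i$ is nondecreasing and $1$-Lipschitz.*

### C. Transient Performance Objectives

The infinite-horizon rate metric of [1] is

$$
R^\alpha(p):=\int_0^\infty e^{\alpha t}|\omega(t)|^2dt, \tag{3}
$$

which we evaluate from the zero initial state. We seek a bound on (3) that holds for every value of the trainable parameters. Training can then address nadir and control effort without putting the rate at risk.

## III. Controller Design and Analysis

The controller of [1] is $u=f(s)$ with

$$
\dot s=-[\nabla F(u)+\omega+\lambda],\quad
\dot\lambda=\Gamma^\lambda[u-p-CB\tilde\phi],\quad
\dot{\tilde\phi}=\Gamma^{\tilde\phi}BC^T\lambda, \tag{4}
$$

where $F=\sum_iF_i$ and the gains are diagonal and positive definite. By the *setting of* [1] we mean that $\mathcal U_i=\mathbb R$, each $F_i$ is $C^2$ and strictly convex, and each $u_i=f_i(s_i)$ is strictly increasing and Lipschitz with $f_i(0)=0$.

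Let $\rho,h_1,\dots,h_n$ be increasing bijections of $\mathbb R$ that fix $0$. The maps $h_i$ are learned. The *price scale* $\rho$ is chosen by the designer, and the identity is always a valid choice. With $\operatorname{sat}$ the projection onto $I$, define

$$
q_i(\nu):=U_i(\operatorname{sat}\rho(\nu)),\qquad q_0(\nu):=\tfrac1n\big(\rho(\nu)-\operatorname{sat}\rho(\nu)\big). \tag{5}
$$

These functions are nondecreasing and satisfy $\sum_{i=1}^nq_i+nq_0=\rho$. Our controller is $u_i=q_i(v_i)$, $v_i=h_i(s_i)$, with

$$
\dot s=-[v+\omega+\lambda],\quad
\dot\lambda=\Gamma^\lambda[u-p-CB\tilde\phi+q_0(-\lambda)],\quad
\dot{\tilde\phi}=\Gamma^{\tilde\phi}BC^T\lambda. \tag{6}
$$

The anti-windup term $q_0$ acts entrywise and vanishes if $I=\mathbb R$. Capacity limits hold at all times. The curves $U_i$ are computed offline from all the costs, while online communication is the same as in (4). As in [1], $p$ is either measured or recovered from the swing equation.

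### A. Primal-Dual Interpretation

In the setting of [1], suppose that each $F_i'$ is onto. Let $S:=\sum_i(F_i')^{-1}$ be the aggregate supply curve. Then $U_i=(F_i')^{-1}\circ S^{-1}$, and hence

$$
v_i=\psi(F_i'(u_i)),\qquad \psi:=\rho^{-1}\circ S .
$$

Thus (6) is (4) with $f_i=q_i\circ h_i$ and with every marginal cost passed through one increasing function $\psi$. The choice $\rho=S$ recovers (4).

In general, $q_i^{-1}$ is the subdifferential of a surrogate cost, and $U(P)$ also solves the surrogate dispatch problem. For feasible $p$, put $u^*:=U(P)$, $v^*:=\rho^{-1}(P)$ and

$$
X:=|\omega|+|v-v^*\mathbf 1|+|\lambda+v^*\mathbf 1|+|CB\tilde\theta-u^*+p|+|CB\tilde\phi-u^*+p|. \tag{7}
$$

States with $X=0$ are equilibria with nominal frequency and optimal dispatch. For (4), we use (7) with $v=\nabla F(u)$ and $v^*=F_i'(u_i^*)$.

**Remark 1 (Change of price).** Costs that are scaled copies of one function are known to reduce to quadratic costs [13]. For general costs, the surrogates can be nonsmooth, and a given $q_i$ can be constant on long intervals. Only the sum of the response curves is controlled.

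### B. Stability Analysis

Let $K:=CB\Gamma^{\tilde\phi}BC^T$.

**Assumption 1 (Changes of variables).** For some $m,a,b>0$: (i) each $h_i$ has slope at least $m$; (ii) $\rho$ has slope at least $a$; (iii) $\rho$ has slope at most $b$.

**Assumption 2 (Nonresonant gains).** No eigenvector of $\Gamma^\lambda K$ has a zero entry.

The pair $(\lambda,\tilde\phi)$ forms an undamped oscillator network. Assumption 2 lets any single responding generator damp all of its modes.

**Lemma 2 (Genericity).** *For every $\Gamma^{\tilde\phi}$, Assumption 2 holds for almost every $\Gamma^\lambda$.*

**Theorem 1 (Uniform exponential stability).** *Suppose Assumptions 1 and 2 hold. There are $\kappa,\sigma>0$, depending only on the network, the gains and $m,a,b$, with the following property. For all admissible costs and feasible $p$, every solution of (1), (6) satisfies*

$$
X(t)\le\kappa e^{-\sigma t}X(0),\qquad t\ge0. \tag{8}
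$$

*If the disturbance is $p+\delta(t)$, with $\delta$ measurable and locally bounded, then (8) holds with $\kappa\sup_{\tau\le t}e^{-\sigma(t-\tau)}|\delta(\tau)|$ added on the right. Assumption 2 can be dropped if $q_1,\dots,q_n$ all have slope at least $a/n$.*

Since $|u-u^*|\le bX$, the dispatch converges at the same rate. The constants involve no curvature or smoothness of the costs, no capacity margin, and no Lipschitz constant of $h$. The next theorem shows why the assumptions appear.

**Theorem 2 (Necessity).**

1. *Fix admissible costs with $I=\mathbb R$, and fix $\rho$, $h$ and the gains. Suppose (8) holds with common constants for all $p$ and all initial states. Then Assumption 1(i) and (ii) hold. If all buses have the same cost and capacity interval, (iii) holds too.*
2. *If Assumption 2 fails, there are admissible costs for which (8) fails for every $\rho$ and $h$.*

The analysis also strengthens the stability theorems of [1] with no change to the controller.

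**Theorem 3 (Original controller).** *Consider (1), (4) in the setting of* [1]*, with any gains.*

1. *If $0<\mu\le F_i''\le\ell$ and each $f_i$ has slope at least $m_f>0$, then (8) holds. The constants depend only on the network, the gains and $\mu,\ell,m_f$.*
2. *If each $F_i''>0$ almost everywhere, then for every $f$ and almost every $p$ with $u^*\in f(\mathbb R^n)$, there is $\sigma>0$ such that every solution satisfies $X(t)=O(e^{-\sigma t})$.*

The condition $u^*\in f(\mathbb R^n)$ is needed for an equilibrium to exist. In part 2, the rate depends on $F$, $f$ and $p$.

## IV. Learning for Transient Improvement

### A. Transient Performance Metrics

The zero initial state has $X(0)=O(|p|)$, because $|u^*|\le|P|$ and $|v^*|\le|P|/a$. Theorem 1 therefore gives

$$
R^\alpha(p)=O(|p|^2)\quad\text{for every }\alpha<2\sigma,
$$

uniformly over the costs and learned maps. Learning $f$ in (4) cannot give such a bound for the quartic cost family used in [1].

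**Theorem 4 (Divergent metric).** *Consider (1), (4) in the setting of* [1]*, with $F_i(u_i)=\beta_iu_i^4/4$ and $\beta_i>0$ at every bus. For every $f$, all gains, every $\alpha>0$ and every open neighborhood $\mathcal O$ of $0$,*

$$
\int_{\mathcal O}R^\alpha(p)\,dp=\infty .
$$

### B. Offline and Online Training

To enforce Assumption 1(i), let $h_i(s_i)$ be $ms_i$ plus any nondecreasing network through the origin, such as the stacked ReLU network of [10], [11]. Theorem 1 then holds with the same constants at every epoch.

For locally Lipschitz $h$, the first equation of (6) implies

$$
\dot v_i=-A_i(t)\,[v_i+\omega_i+\lambda_i], \tag{9}
$$

where $A_i(t)$ is the current slope of $h_i$. We now let the $A_i$ be arbitrary measurable, locally bounded signals on $[0,\infty)$. They may come from any architecture, depend on all past states, and be retrained during operation.

**Theorem 5 (Optimal rate).**

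1. *Let $\rho_0$ satisfy Assumption 1(ii)–(iii), let $(\Gamma_0^\lambda,\Gamma^{\tilde\phi})$ satisfy Assumption 2, and let $0<\sigma<\sigma_0$. There are $k_0,\kappa$, depending only on $\sigma,a,b$, the network and these gains, with the following property. Take $k\ge k_0$, $\rho(\nu)=\rho_0(\nu/k)$ and $\Gamma^\lambda=k^2\Gamma_0^\lambda$. Replace the $s$-equation in (6) by (9), with $A_i(t)\ge k^2$. Then, for all admissible costs, feasible $p$ and initial states,*
$$X(t)\le\kappa k\,e^{-\sigma t}X(0).$$
2. *Suppose all $\mathcal U_i$ are bounded, fix a feasible $p$, and let $X_1:=|\omega|+|CB\tilde\theta-u^*+p|$. Suppose some control law with $u_i(t)\in\mathcal U_i$ achieves $X_1(t)\le\kappa e^{-\sigma t}(1+X_1(0))$ from every initial state of (1). Then $\sigma\le\sigma_0$.*

## V. Illustrative Examples

We give two closed-form examples with $\rho$ the identity. No simulations are reported.

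For two buses with $F_1=u_1^4/4$ and $F_2=u_2^2/2$, the transformed marginal costs are $v_1=u_1+u_1^3$ and $v_2=u_2+u_2^{1/3}$. Neither is globally Lipschitz, so the hypotheses of [4], [7] fail even after the transformation. Theorem 1 applies for all gains, since the eigenvectors of $\Gamma^\lambda K$ are multiples of $\mathbf 1$ and $\Gamma^\lambda(1,-1)^T$.

For linear bids $F_i=\beta_iu_i$ on $[0,\bar u_i]$ with $0<\beta_1<\dots<\beta_n$, we have $U_i(P)=\min\{\bar u_i,(P-\sum_{j<i}\bar u_j)^+\}$. Only one generator is marginal at a time. The constants in (8) do not depend on the gaps between bids, and they remain valid at full capacity.

## VI. Conclusion

With generic gains and a minimum learned slope, a change of price gives the learning-augmented primal-dual design a global exponential rate that is uniform over costs and learned maps. For bounded inputs, the supremum of achievable global rates is $\sigma_0$. Approaching it in our design requires high gains and increases the prefactor in our bound. Line limits and nonlinear power flows are not treated here.

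## References

[1] Y. Yu, R. K. Bansal, Y. Jiang, and P. You, "Learning-augmented primal-dual control design for secondary frequency regulation," arXiv:2603.09814, 2026.

[2] C. Zhao, U. Topcu, N. Li, and S. Low, "Design and stability of load-side primary frequency control in power systems," *IEEE Trans. Autom. Control*, 2014.

[3] E. Mallada, C. Zhao, and S. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Trans. Autom. Control*, 2017.

[4] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," arXiv:1803.01825.

[5] X. Chen and N. Li, "Exponential stability of primal-dual gradient dynamics with non-strong convexity," arXiv:1905.00298.

[6] Z. Wang, W. Wei, C. Zhao, Z. Zheng, Y. Zhang, and F. Liu, "Exponential stability of partial primal-dual gradient dynamics with nonsmooth objective functions," arXiv:2003.07714.

[7] X. Chen, C. Zhao, and N. Li, "Distributed automatic load-frequency control with optimality in power systems," arXiv:1811.00892.

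[8] E. Weitenberg, C. De Persis, and N. Monshizadeh, "Exponential convergence under distributed averaging integral frequency control," arXiv:1608.03798.

[9] A. Iraniparast and D. Groß, "Stability and convergence of multi-converter systems using projection-free power-limiting droop control," arXiv:2602.16036.

[10] W. Cui, Y. Jiang, and B. Zhang, "Reinforcement learning for optimal primary frequency control: A Lyapunov approach," *IEEE Trans. Power Syst.*, 2023.

[11] Y. Jiang, W. Cui, B. Zhang, and J. Cortés, "Stable reinforcement learning for optimal frequency control: A distributed averaging-based integral approach," *IEEE Open J. Control Syst.*, 2022.

[12] A. J. Wood and B. F. Wollenberg, *Power Generation, Operation, and Control*, 2nd ed. Wiley, 1996.

[13] M. H. H. Schoot Uiterkamp, M. E. T. Gerards, and J. L. Hurink, "On a reduction for a class of resource allocation problems," arXiv:2008.11829.

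[14] A. Haraux, "Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps," *Portugaliae Math.*, 1989.

## APPENDIX

The positive constants $c$ and $\kappa$ may change from line to line.

### A. Proof of Lemma 1

Let $P>0$. Replacing a feasible $u$ by $Pu^+/\mathbf 1^Tu^+$ moves each entry toward $0$ and does not raise the cost. So (2) can be restricted to a compact set and has a solution. The case $P<0$ is symmetric, and $U(0)=0$. The solution set is closed and convex, so it has a unique element of least norm.

Let $U^\epsilon(P)$ solve (2) with $\epsilon|u|^2$ added to the cost. Then $|U^\epsilon(P)|\le|U(P)|$, and every limit point as $\epsilon\downarrow0$ solves (2). Hence $U^\epsilon(P)\to U(P)$.

Take $P<P'$, $u=U^\epsilon(P)$ and $u'=U^\epsilon(P')$. If $u_i>u_i'$, then $u_j<u_j'$ for some $j$. Move a small amount from $i$ to $j$ in $u$, and the same amount from $j$ to $i$ in $u'$. Both points stay feasible, and strict convexity lowers the sum of their regularized costs, a contradiction. Thus each $U_i$ is nondecreasing. The identity $\sum_iU_i(P)=P$ gives the Lipschitz bound. ∎

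### B. Proof of Lemma 2

Suppose $\Gamma^\lambda Kw=\mu w$, where $|w|=1$ and the support $\mathcal S$ of $w$ omits a bus. Then $\mu>0$, because $\ker K=\operatorname{span}\{\mathbf 1\}$. Choose $j\notin\mathcal S$ adjacent to $\mathcal S$. Row $j$ gives the nontrivial equation $\sum_{i\in\mathcal S}K_{ji}w_i=0$. So $|\mathcal S|\ge2$, and $(w_{\mathcal S},\mu)$ lies in a manifold of dimension $|\mathcal S|-1$.

For $i\in\mathcal S$ we have $1/\Gamma^\lambda_i=(Kw)_i/(\mu w_i)$. This vector of reciprocals lies in a smooth image of that manifold, which is null in $\mathbb R^{|\mathcal S|}$. There are finitely many pairs $(\mathcal S,j)$. ∎

### C. Proof of Theorem 1

Write $\Gamma=\Gamma^\lambda$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Put

$$
x=s-h^{-1}(v^*\mathbf 1),\quad \eta=v-v^*\mathbf 1,\quad y=-\lambda-v^*\mathbf 1,\quad g=u-u^*,\quad d=q_0(-\lambda).
$$

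Define $\vartheta,\varphi\in\mathbf 1^\perp$ by $L\vartheta=CB\tilde\theta-u^*+p$ and $K\varphi=u^*-p-CB\tilde\phi$. The closed loop becomes

$$
\begin{aligned}
\dot\vartheta&=\Pi\omega, & M\dot\omega&=g-\delta-D\omega-L\vartheta,\\
\dot\varphi&=\Pi y, & \Gamma^{-1}\dot y&=-g-d+\delta-K\varphi,\\
\dot x&=-\eta+y-\omega .
\end{aligned} \tag{10}
$$

Here $\eta_i=H_i(x_i)$, $g_i=Q_i(\eta_i)$ and $d_i=E_i(y_i)$, where $H_i,Q_i,E_i$ are continuous, nondecreasing and zero at zero.

For $\xi=(y,\varphi)$ and $z=(\omega,\vartheta)$, let

$$
\|\xi\|^2=y^T\Gamma^{-1}y+\varphi^TK\varphi,\qquad \|z\|^2=\omega^TM\omega+\vartheta^TL\vartheta .
$$

The Lyapunov function of [1], [11] is $V=\frac12\|\xi\|^2+\frac12\|z\|^2+G$, with $G=\sum_i\int_0^{x_i}Q_i(H_i(\nu))\,d\nu$. Direct differentiation gives

$$
\dot V=-g^T\eta-y^Td-\omega^TD\omega+(y-\omega)^T\delta, \tag{11}
$$

$$
\tfrac{d}{dt}\Pi(x+\vartheta-\varphi)=-\Pi\eta. \tag{12}
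$$

The next lemma is the main step. It compares the solution with an undamped one, an idea taken from linear stabilization theory [14].

**Lemma 3 (Decay from aggregate response).** *Suppose $|H_i(\nu)|\ge m|\nu|$ and $|Q_i(\nu)|,|E_i(\nu)|\le b|\nu|$ for all $i,\nu$. Suppose also that one of the following holds:*

- *(A) Assumption 2 holds, and $|\sum_i(Q_i+E_i)(\nu)|\ge a|\nu|$ for all $\nu$.*
- *(B) $|(Q_i+E_i)(\nu)|\ge a|\nu|/n$ for all $i,\nu$.*

*Then $N:=V+|x|^2$ satisfies, along (10),*

$$
\sqrt{N(t)}\le\kappa e^{-\sigma t}\sqrt{N(0)}+\kappa\sup_{\tau\le t}e^{-\sigma(t-\tau)}|\delta(\tau)|,
$$

*where $\kappa,\sigma>0$ depend only on the network, the gains and $m,a,b$.*

*Proof.* We have

$$
\dot V\le\kappa\sqrt V|\delta|,\qquad \tfrac d{dt}|x|\le-m|x|+|y|+|\omega|, \tag{13}
$$

so solutions extend to all $t\ge0$. Consider a window $[0,T]$ with $T\ge1$, and set

$$
r=\|\xi(0)\|,\qquad \Delta=\int_0^T\big(g^T\eta+y^Td+\omega^TD\omega+|\delta|^2\big)dt .
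$$

Until $T$ is fixed, $c$ and $\kappa$ are independent of $T$. We write $\varepsilon$ for $\kappa_T\sqrt\Delta$, where $\kappa_T$ may depend on $T$ and may grow from line to line. Integrals are over $[0,T]$.

*Step 1: comparison with the free motion.* Since $|g|^2\le b\,g^T\eta$ and $|d|^2\le b\,y^Td$, the $L^1$ norms of $g,d,\omega,\delta$ are at most $\varepsilon$. Let $\xi^0=(y^0,\varphi^0)$ solve the second line of (10) with $g=d=\delta=0$ and $\xi^0(0)=\xi(0)$. This free flow preserves $\|\cdot\|$, while the free swing flow is exponentially stable. Variation of constants and (13) give, on $[0,T]$,

$$
\begin{gathered}
\|\xi-\xi^0\|\le\varepsilon,\qquad \|z(t)\|\le\kappa e^{-ct}\|z(0)\|+\varepsilon,\\
|x(t)|\le e^{-mt}|x(0)|+\kappa r+\varepsilon.
\end{gathered}\tag{14}
$$

Let $w_j$ be $\Gamma^{-1}$-orthonormal eigenvectors of $\Gamma K$ for its positive eigenvalues $\Omega_j^2$. Then

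$$
y^0(t)=\bar y\mathbf 1+\sum_{j=1}^{n-1}r_j\cos(\Omega_jt+\tau_j)w_j,\qquad r^2=\bar y^2\,\mathbf 1^T\Gamma^{-1}\mathbf 1+\sum_jr_j^2 .
$$

The hypotheses are invariant under reversing all signs, so we may assume $\bar y\ge0$. Thus $|y^0|,|\dot y^0|\le\kappa r$ and $\int y_i^0\ge-\kappa r$.

In case (A), the $\Omega_j$ are distinct, since an eigenspace of dimension at least two contains a nonzero vector with a zero entry. The quadratic form $T^{-1}\int(y_i^0)^2$ in $\xi(0)$ therefore converges, as $T\to\infty$, to $\bar y^2+\frac12\sum_jr_j^2w_{j,i}^2$. This limit is positive definite for every $i$. In case (B), the form $T^{-1}\int(y^0)^T\Gamma^{-1}y^0$ converges to a form that is at least $r^2/2$.

Hence, for $T$ above a threshold independent of the solution,

$$
\int(y_i^0)^2\ge cTr^2\qquad(i\in\mathcal I), \tag{15}
$$

where $\mathcal I$ contains all buses in case (A) and is nonempty in case (B). In both cases, $\sum_{i\in\mathcal I}(Q_i+E_i)(\nu)\ge a\nu/n$ for $\nu\ge0$.

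*Step 2: dissipation controls the oscillator.* We claim that, for large $T$,

$$
r\le\kappa|x(0)|/T+\varepsilon. \tag{16}
$$

Assume $r>0$, put $Z=r+|x(0)|+\varepsilon$, and fix $i\in\mathcal I$. By Step 1, $y_i^0=\dot x_i+\eta_i+e_i$ with $\int|e_i|\le\varepsilon$. Multiply by $y_i^0$, integrate by parts, and use $|x_i|\le|\eta_i|/m$:

$$
cTr^2\le\big[y_i^0x_i\big]_0^T-\int\dot y_i^0x_i+\int y_i^0(\eta_i+e_i)\le\kappa r\Big(\int|\eta_i|+Z\Big).
$$

Integrating the same identity without the multiplier gives $\int\eta_i\ge-\kappa Z$. Also, (14) and (15) give $\int|y_i|\ge cTr-\varepsilon$ and $\int y_i\ge-\kappa Z$. Since $2\nu^+=|\nu|+\nu$, there is $c_0>0$, independent of $T$, such that

$$
\int\eta_i^+\ge3c_0Tr-\kappa Z,\qquad \int y_i^+\ge3c_0Tr-\kappa Z .
$$

If $\kappa Z\ge c_0Tr$, then (16) follows for $T\ge2\kappa/c_0$. Otherwise both integrals are at least $2c_0Tr$ for every $i\in\mathcal I$. Any nondecreasing $Q$ with $Q(0)=0$ satisfies

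$$
\nu Q(\nu)\ge Q(c_0r)\,(\nu^+-c_0r)\qquad\text{for all }\nu.
$$

Applying this to $Q_i$ and $E_i$ evaluates all the response curves at one common point:

$$
\Delta\ge c_0Tr\sum_{i\in\mathcal I}(Q_i+E_i)(c_0r)\ge ac_0^2Tr^2/n .
$$

This again gives (16).

*Step 3: contraction.* Let $\|\delta\|_2$ be the $L^2(0,T)$ norm. By Step 1,

$$
\int|y-\omega||\delta|\le\kappa_T(r+\sqrt\Delta)\|\delta\|_2\le r^2+\kappa_T\Delta. \tag{17}
$$

So (11) gives $V(T)\le V(t)+r^2+\kappa_T\Delta$ for $t\le T$. Average this over $t\in[T-1,T]$, using $G\le x^Tg\le g^T\eta/m$. Together with (14) and (16), we obtain

$$
N(T)\le\kappa(T^{-2}+e^{-cT})N(0)+\kappa_T\Delta .
$$

Fix $T$ and $\Lambda>0$ so that $N(T)\le N(0)/4+\Lambda\Delta$. Integrating (11), and using the first inequality of (17) with Young's inequality, gives

$$
\Delta\le2\big(V(0)-V(T)\big)+\frac{N(0)}{4\Lambda}+\kappa\|\delta\|_2^2 .
$$

The function $W=N+2\Lambda V$ lies between $N$ and $(1+2\Lambda)N$. The last two estimates yield

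$$
W(T)\le W(0)-\tfrac12N(0)+\kappa\|\delta\|_2^2\le\Big(1-\frac1{2+4\Lambda}\Big)W(0)+\kappa\|\delta\|_2^2 .
$$

Iterating over consecutive windows, and using (13) inside the last one, proves the lemma. ∎

We now prove Theorem 1. For (6),

$$
\sum_i(Q_i+E_i)(\nu)=\rho(v^*+\nu)-\rho(v^*),
$$

and each term is zero or has the sign of $\nu$. So Lemma 3 applies, in case (A) under Assumption 2 and in case (B) under the alternative slope condition. Also $N\le\kappa X^2$, because $|x|\le|\eta|/m$ and $G\le b|\eta|^2/m$.

Decrease $\sigma$ so that $\sigma\le m/2$, and let

$$
\Theta(t)=e^{-\sigma t}X(0)+\sup_{\tau\le t}e^{-\sigma(t-\tau)}|\delta(\tau)| .
$$

Then $\sqrt N\le\kappa\Theta$, and $\Theta(\tau)\le e^{\sigma(t-\tau)}\Theta(t)$ for $\tau\le t$. This bounds every term of $X$ except $\eta=y-\omega-\dot x$, so it remains to bound $\dot x$.

By Assumption 1(i), the $x$-equation contracts at rate $m$, with $y-\omega$ as its input. Compare $x(\cdot+l)$ with $x(\cdot)$, divide by $l$, and let $l\downarrow0$. This gives

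$$
|\dot x(t)|\le e^{-mt}|\dot x(0)|+\int_0^te^{-m(t-\tau)}|\dot y-\dot\omega|\,d\tau .
$$

On an interval of length at most one ending at $\tau$, (11) gives $\int|g|^2\le b\int g^T\eta\le\kappa\Theta(\tau)^2$. By (10), the integral of $|\dot y-\dot\omega|$ over that interval is then at most $\kappa\Theta(\tau)$. Summing a geometric series gives $|\dot x(t)|\le\kappa\Theta(t)$. Hence $X\le\kappa\Theta$. ∎

### D. Proof of Theorem 2

*Part 1.* Here $d=0$, and $v^*$ ranges over $\mathbb R$ as $p$ varies. In each test below, all initial errors in (10) vanish except the one named.

(i) Take $x_i(0)=\nu$. Since $x\to0$, we have $|\nu|=|\int_0^\infty(\eta_i-y_i+\omega_i)|\le\kappa|H_i(\nu)|$. This holds at every base point, so $h_i$ has slope at least $1/\kappa$.

(ii) Take $y(0)=r\mathbf 1$ with $r>0$. From $\mathbf 1^T\Gamma^{-1}\dot y=-\mathbf 1^Tg$ and (8),

$$
cr\le\int_0^\infty\big[\rho(v^*+\kappa re^{-\sigma t})-\rho(v^*)\big]dt .
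$$

Letting $r\downarrow0$ gives $\rho'(v^*)\ge c$ wherever the derivative exists. The increment of an increasing function is at least the integral of its derivative, so (ii) follows.

(iii) With identical buses, $q_i=\rho/n$. Take $|\vartheta(0)|=r>0$. By (12), $\int_0^\infty|\eta|\ge r$. By (8), at least $r/2$ of this integral comes from a fixed bounded interval, so $\int_0^\infty|\eta|^2\ge cr^2$. On the other hand, (11) gives $\int_0^\infty g^T\eta\le\kappa r^2$.

Hence $(\rho(v^*+\nu)-\rho(v^*))/\nu\le\kappa$ for some $\nu$ with $0<|\nu|\le\kappa r$. Letting $r\downarrow0$ shows that $(\rho^{-1})'\ge c$ wherever it exists. As in (ii), $\rho^{-1}$ has slope at least $c$.

*Part 2.* Let $\Gamma Kw=\Omega^2w$ with $w\ne0$ and $w_i=0$, so that $\Omega\neq0$. Take $\mathcal U_i=\mathbb R$ and $\mathcal U_j=\{0\}$ for $j\ne i$. Then (10) has a solution with $x_i=0$, $z=0$, $g=d=0$, $y=w\cos\Omega t$ and $\varphi=\Omega^{-1}\Pi w\sin\Omega t$. Along it, $X$ does not tend to zero. ∎

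### E. Proof of Theorem 3

*Part 1.* Apply the last statement of Theorem 1 with $\rho=S$, $h_i=F_i'\circ f_i$, $m=\mu m_f$, $a=n/\ell$ and $b=n/\mu$.

*Part 2.* Let $\mathcal Z_i$ consist of the zeros of $F_i''$ and the values $f_i(s)$ at points where $f_i'$ is zero or undefined. This set is null, by the hypothesis and the area formula for Lipschitz functions. Since $F_i'$ is locally Lipschitz, $\mathcal N=\bigcup_iF_i'(\mathcal Z_i)$ is null.

For measurable $\mathcal A$, the set $F_j'(\mathcal A)$ has measure $\int_{\mathcal A}F_j''$. So the continuous increasing function $(F_j')^{-1}$ maps null sets to null sets, and is therefore locally absolutely continuous. The same holds for the sum $S$ on $\mathcal J=\bigcap_jF_j'(\mathbb R)$. Thus $S(\mathcal N\cap\mathcal J)$ is null. Since $P=S(v^*)$, almost every $p$ with $u^*\in f(\mathbb R^n)$ satisfies

$$
F_i''(u_i^*)>0,\qquad f_i'(s_i^*)>0\qquad\text{for all }i,\quad\text{where }s^*=f^{-1}(u^*).
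$$

Fix such a $p$. With $x=s-s^*$, the loop has the form (10) with $d=\delta=0$. On any box $\max_i|x_i|\le\varrho$, the ratios $\eta_i/x_i$ and $g_i/\eta_i$ lie between positive constants. Extend $H_i$ and $Q_i$ linearly outside the corresponding intervals. Lemma 3(B) then applies to every solution that stays in the box.

Each solution stays in some box, because $V$ is nonincreasing and, $f$ being strictly increasing, radially unbounded. So each solution converges and eventually stays in the box with $\varrho=1$. That box gives a rate independent of the initial state, and on it $X\le\kappa\sqrt N$. ∎

### F. Proof of Theorem 4

Constants may now depend on $f$, $\beta$ and $\alpha$, but not on the small parameter $\epsilon>0$. Consider the disturbances with $|P|\le\epsilon$ and $\epsilon\le|\Pi p|\le2\epsilon$. They form a set of measure $c\epsilon^n$. For small $\epsilon$, this set lies in $\mathcal O$, and $s^*=f^{-1}(u^*)$ exists and is bounded on it.

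By Theorem 3, the solution converges for almost every such $p$. With $\dagger$ denoting the pseudoinverse, (12) then gives

$$
\Pi\int_0^\infty\eta\,dt=\zeta:=-\Pi s^*+(L^\dagger+K^\dagger)(p-u^*).
$$

The reflection $\Pi p\mapsto-\Pi p$ preserves measure and fixes $P$, $u^*$ and $s^*$. It changes $\zeta$ by a vector of norm $2|(L^\dagger+K^\dagger)\Pi p|\ge c\epsilon$. So $|\zeta|\ge c\epsilon$ on at least half of the set. Fix such a $p$ with $R^\alpha(p)<\infty$.

We have $V\le V(0)\le\kappa\epsilon^2+|s^*||u^*|\le\kappa\epsilon$. Since $f$ is Lipschitz, $|g|^2\le\kappa G$, and hence $|g|,|u|\le\kappa\sqrt\epsilon$. Therefore

$$
|\eta_i|=\beta_i|u_i^3-(u_i^*)^3|\le\kappa\epsilon|g_i| .
$$

It follows that $\int_0^\infty|g|\ge c$. Using $|g|\le\kappa\sqrt\epsilon$ again, we find $c_1>0$ such that

$$
\int_T^\infty|g|\,dt\ge c\qquad\text{for }T=c_1/\sqrt\epsilon. \tag{18}
$$

Put $J(t)=\int_t^\infty|\omega|$. Then $J(t)\le\kappa\sqrt{R^\alpha(p)}\,e^{-\alpha t/2}$ by Cauchy–Schwarz, and $|\vartheta(\tau)|\le J(t)$ for $\tau\ge t$. Also, $g$ is Lipschitz in time with a uniform constant, because $\dot x$ is uniformly bounded.

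Integrate $g=M\dot\omega+D\omega+L\vartheta$ against a smooth bump of mass one, scaled to $[t,t+l]$ with $l\le1$. One integration by parts gives $|g(t)|\le\kappa(l+l^{-2}J(t))$. Optimizing over $l$, and using $|g|\le\kappa$ when $J(t)>1$, yields

$$
|g(t)|\le\kappa J(t)^{1/3}\le\kappa R^\alpha(p)^{1/6}e^{-\alpha t/6}.
$$

With (18), this gives $R^\alpha(p)\ge ce^{\alpha T}$. Thus $\int_{\mathcal O}R^\alpha\ge c\epsilon^n\exp(\alpha c_1/\sqrt\epsilon)$, which tends to infinity as $\epsilon\downarrow0$. ∎

### G. Proof of Theorem 5

*Part 1.* Constants here are independent of $k\ge1$. Put $\bar\xi=(y/k,\varphi)$ and $e=\eta-y+\omega$. Let $\bar Q_i(\nu)=Q_i(k\nu)$ and $\bar E_i(\nu)=E_i(k\nu)$, which are the response curves for $\rho_0$. Then

$$
g_i=\bar Q_i(y_i/k)-\bar\delta_i,\qquad |\bar\delta|\le\frac bk\big(|e|+|\omega|\big). \tag{19}
$$

In the time variable $kt$, the state $\bar\xi$ solves the second line of (10) with gain $\Gamma_0^\lambda$, input $\bar\delta$, and $(Q_i,E_i)$ replaced by $(0,\bar Q_i+\bar E_i)$. Append the other equations of (10) as auxiliary states starting from zero, with $H_i(\nu)=\nu$. They do not act on $\bar\xi$, and Lemma 3(A) gives

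$$
\|\bar\xi(t)\|\le\kappa e^{-ckt}X(0)+\kappa\sup_{\tau\le t}e^{-ck(t-\tau)}|\bar\delta(\tau)| ,
$$

where the norm is the one defined by $\Gamma_0^\lambda$.

On a finite horizon, write $\|w\|_\sigma=\sup_te^{\sigma t}|w(t)|$, and let $Y=X(0)+\|\bar\delta\|_\sigma$. For $ck\ge\sigma$, the quantities $\|\bar\xi\|_\sigma$, $\|g\|_\sigma$ and $\|d\|_\sigma$ are at most $\kappa Y$. Since $\sigma<\sigma_0$, the swing equation gives $\|z\|_\sigma+\|\dot\omega\|_\sigma\le\kappa Y$. The $y$-equation gives $\|\dot y\|_\sigma\le\kappa k^2Y$.

By (9), $\dot e_i=-A_i(t)e_i-\dot y_i+\dot\omega_i$ with $A_i\ge k^2$. So, for $k^2\ge2\sigma$,

$$
\|e\|_\sigma\le|e(0)|+\frac{\|\dot y-\dot\omega\|_\sigma}{k^2-\sigma}\le\kappa Y .
$$

Now (19) gives $\|\bar\delta\|_\sigma\le\kappa Y/k$. For large $k$, it follows that $Y\le2X(0)$ on every horizon. Finally, $|y|\le\kappa k\|\bar\xi\|$ and $\eta=e+y-\omega$ give $X(t)\le\kappa ke^{-\sigma t}X(0)$.

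*Part 2.* Let $\Phi(t)$ be the free swing flow on $\mathbb R^n\times\mathbf 1^\perp$. Its spectral radius is $e^{-\sigma_0t}$. The input is bounded, so $\|z(t)-\Phi(t)z(0)\|\le\kappa$, uniformly in $t$, the initial state and the control law. The assumed estimate therefore gives

$$
\|\Phi(t)z(0)\|\le\kappa e^{-\sigma t}\big(1+\|z(0)\|\big)+\kappa .
$$

Scaling $z(0)$ to infinity yields $\|\Phi(t)\|\le\kappa e^{-\sigma t}$ for all $t\ge0$. Hence $\sigma\le\sigma_0$. ∎
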